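# Approximability of the k-Server Disconnection Problem with Few Users

Claude

*Autonomous unpublished manuscript*

An attacker removes edges from a network with $k$ servers and earns the utility lost by the users, less the cost of the removed edges. Hong and Choi approximate this net gain by the best partition of the nodes into two sets, whose guarantee tends to $1/2$ as $k$ grows. We ask what can be achieved when only $m$ nodes, the *terminals*, provide or use a service, and the network is otherwise arbitrary. For $m=3$ and $m=4$ we give a $6/7$-approximation and show that, under the Unique Games Conjecture, any larger constant factor is NP-hard to attain. For every $m$, a $9/14$-approximation is obtained by solving $4^m$ linear programs. Under the same conjecture, any constant above $5/6$ is NP-hard to attain for all sufficiently large fixed $m$. The main tool is a random partition of the tetrahedron that separates any two vertices with probability $6/7$, and any two points with probability at most $6/7$ times their distance.

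**Keywords:** server–network disconnection; net gain; multiway cut; approximation algorithm; inapproximability

## 1. INTRODUCTION

Suppose that a few sites exchange services over a large network whose other nodes merely relay traffic. An attacker pays for each edge he destroys and collects the utility of each service he interrupts. Maximizing the difference is the *$k$-server disconnection problem* of Hong and Choi [8], where $k$ is the number of servers.

The model goes back to the single-source attack problem of Cunningham [6]. The two-server case was studied in [5], and Myung [12] solved the problem on rings. Hong and Choi [8] showed that no approximation is possible in polynomial time when $k$ is part of the input, unless P = NP. For fixed $k$, they computed the best partition of the nodes into two sets and proved that it earns a fraction $\frac12+\frac1{2^{k+1}-2}$ of the optimum. This is $2/3$ for $k=2$ and at most $4/7$ for $k\ge3$. We know of no published improvement.

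Their algorithm allows any number of users. Their hardness proof for fixed $k$, on the other hand, needs only two servers and one further user. This suggests counting the users along with the servers. Call a node a *terminal* if it is a server or has a nonzero utility, and let $m$ be the number of terminals. How much of the optimal net gain can an efficient attacker collect when $m$ is small? In particular, can he collect a fraction bounded away from $1/2$ for every fixed $m$?

We answer the second question affirmatively. We also answer the first exactly for three and four terminals, assuming the Unique Games Conjecture (UGC) [10]. The guarantees compare as follows.

| Number of terminals | 3 | 4 | 5 | 6 | $m\to\infty$ |
|---|---|---|---|---|---|
| Worst case of the best partition into two sets | 2/3 | 2/3 | 3/5 | 3/5 | 1/2 |
| Theorem 3.2 | 6/7 | 6/7 | 27/35 | 26/35 | 9/14 |

The algorithm is deterministic and solves $4^m$ linear programs, so it is polynomial even for logarithmically many terminals. Under the UGC, it is NP-hard to improve the constant $6/7$, or to raise the limit $9/14$ above $5/6$ (Theorem 2.4).

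Approximation algorithms for multiway cut do not give such results directly. The net gain may be tiny compared with the cost, so overpaying by any constant factor can erase it. We need a rounding that multiplies the cost by *no more than it multiplies the utility*. We construct one on the tetrahedron, with common factor $6/7$.

The closest earlier work is the simplex relaxation of Calinescu et al. [2] and its optimal rounding on the triangle, due to Karger et al. [9] and Cheung et al. [4]. We borrow from it the analysis of cuts by their densities and the division of each side into thirds. On the triangle, the factor $6/7$ can be obtained by reweighting the scheme of [9]: use its ball cut with probability $4/7$, and otherwise cut off one corner instead of two. Our main contribution is that a fourth terminal can be added with no loss. By comparison, the threshold for four-terminal multiway cut is, to our knowledge, still unknown. See [1, 3] for recent bounds on multiway cut.

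We first fix notation and introduce the relaxation. Section 2 proves the inapproximability results, Section 3 develops the algorithm, and Section 4 lists what remains open.

### 1.1. Problem Formulation

**Problem 1.1** (The $m$-terminal disconnection problem). *We are given an undirected graph $G=(N,E)$ with $n$ nodes, costs $c_e\in\mathbb Z_+$, a set $K\subseteq N$ of servers, and utilities $d_u^s\in\mathbb Z_+$ for $u\in N$ and $s\in K$. The set $S$ of terminals has at most $m$ elements. Find $F\subseteq E$ maximizing $\mathrm{dscn}(F)-c(F)$, where $\mathrm{dscn}(F)$ is the sum of $d_u^s$ over the pairs $u,s$ that are disconnected in $G\setminus F$.*

Let $z^*$ be the optimal value. For distinct terminals put $D_{uv}=d_u^v+d_v^u$, where $d_u^v=0$ if $v$ is not a server. Any nonnegative integers $D_{uv}$ can arise in this way, provided all terminals but at most one are servers.

The value of a partition $\mathcal N$ of $N$ is

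$$z(\mathcal N)=\sum_{\{u,v\}\subseteq S\text{ separated by }\mathcal N}D_{uv}\;-\sum_{(u,v)\in E\text{ separated by }\mathcal N}c_{uv}.\tag{1}$$

Removing the edges between the sets of $\mathcal N$ gains at least $z(\mathcal N)$. Conversely, the components of $G\setminus F$ form a partition whose value is at least the gain of $F$. Hence $z^*=\max_{\mathcal N}z(\mathcal N)$, and we work with partitions throughout.

### 1.2. Partitions with Few Sets

Let $z_p^*$ be the largest value of a partition into *at most* $p$ sets. Divide $m\ge2$ objects into $p$ groups as equally as possible, and let $\kappa_p(m)$ be the fraction of pairs lying in different groups. Each object shares its group with at most $\lceil m/p\rceil-1\le(m-1)/p$ others. Thus $\kappa_p(m)\ge1-1/p$, and $\kappa_p(m)=1$ for $m\le p$.

The next lemma is the merging argument of [8], applied to balanced groups.

**Lemma 1.2.** $z_p^*\ge\kappa_p(m)\,z^*$.

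**Proof.** A set containing no terminal can be merged into another set without decreasing (1). So there is an optimal partition into $m$ sets, some possibly empty. Merge these into $p$ groups of nearly equal size, uniformly at random. Every term of (1) survives with probability $\kappa_p(m)$. ∎

Equality holds for the complete graph on $m$ terminals with zero costs and all $D_{uv}=1$. Therefore the worst case of the best partition into two sets is exactly $\kappa_2(m)$, which tends to $1/2$.

### 1.3. A Linear Programming Relaxation

Let $\Delta=\{x\in\mathbb R^4_+:x_1+x_2+x_3+x_4=1\}$, with vertices $\mathbf e_1,\dots,\mathbf e_4$. Write $x_{ij}=x_i+x_j$. The four indices have three *pairings*: $12|34$, $13|24$ and $14|23$. For a pairing $\pi=ij|hl$ and $x,y\in\Delta$, put

$$\delta_\pi(x,y)=|x_{ij}-y_{ij}|=|x_{hl}-y_{hl}|,\qquad \ell(x,y)=\frac12\sum_\pi\delta_\pi(x,y).$$

Then $\ell(\mathbf e_i,\mathbf e_j)=1$ for $i\ne j$. For a map $\varphi:S\to\{1,2,3,4\}$, consider

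$$L(\varphi)=\max\ \sum_{\{u,v\}\subseteq S:\ \varphi(u)\ne\varphi(v)}D_{uv}-\sum_{(u,v)\in E}c_{uv}\,\ell(x^u,x^v)\tag{2}$$

$$\text{s.t.}\quad x^u\in\Delta\quad\forall u\in N,\qquad x^u=\mathbf e_{\varphi(u)}\quad\forall u\in S.\tag{3}$$

This is the relaxation of [2] with $\ell$ in place of half the $L_1$ distance. Replacing the absolute values by auxiliary variables makes it a linear program of polynomial size. Placing the sets of a partition at distinct vertices of $\Delta$ shows that

$$\max_\varphi L(\varphi)\ge z_4^*.\tag{4}$$

## 2. RELATED PROBLEMS AND INAPPROXIMABILITY

**Problem 2.1** (Minimum 3-terminal cut problem). *Given a graph $J$ with nonnegative edge costs and three specified nodes $t_1,t_2,t_3$, find the least cost $w(J)$ of an edge set whose removal separates the three nodes pairwise.*

The relaxation of [2] has integrality gap $12/11$ for this problem [4, 9]. Manokaran et al. [11] convert integrality gaps of that relaxation into hardness gaps. Together these results give the following.

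**Theorem 2.2** ([4, 9, 11]). *Assume the UGC. For every $\eta>0$ it is NP-hard, given $J$ and $B>0$, to distinguish $w(J)\le(11+\eta)B$ from $w(J)\ge12B$.*

Combined with Lemma 2.5 of [8], this excludes factors above $118/121$ for three terminals. To reach $6/7$, we symmetrize the instance and choose utilities for which separating all three terminals is no longer forced.

Scale the costs so that they and $B$ are integers. Fix $m\ge3$ and a positive integer $\lambda$, and take $m$ terminals. For each three-element set $\{u,v,v'\}$ of terminals, attach three copies of $J$, identifying $(t_1,t_2,t_3)$ with the three cyclic shifts of $(u,v,v')$. The copies are otherwise disjoint. Put $D_{uv}=(m-2)\lambda B$ for all pairs. We account for this as a utility $\lambda B$ from each triple containing the pair.

**Lemma 2.3.** *If $w(J)\le(11+\eta)B$, then*

$$z^*\ge(3\lambda-33-3\eta)\binom m3B.$$

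*If $w(J)\ge12B$, then every partition $\mathcal N$ satisfies*

$$z(\mathcal N)\le\big((3\lambda-36)W+(2\lambda-18)V\big)B,$$

*where $W$ and $V$ count the terminal triples that meet exactly three and exactly two sets of $\mathcal N$, respectively.*

**Proof.** For the first claim, remove a minimum 3-terminal cut from every copy. This separates all terminals.

For the second, let $w_i$ be the least cost of separating $t_i$ from the other two specified nodes of $J$. The union of two such isolating cuts is a 3-terminal cut [7]. Hence $w_1+w_2+w_3\ge\frac32w(J)\ge18B$.

A triple meeting three sets earns $3\lambda B$, and its copies cost at least $36B$. A triple meeting two sets earns $2\lambda B$. Its lone terminal plays each of the roles $t_1,t_2,t_3$ once, so its copies cost at least $18B$. A triple inside one set earns nothing. ∎

Take first $m=3$ and $\lambda=18$. The two cases give $z^*\ge(21-3\eta)B$ and $z^*\le18B$. Their ratio tends to $6/7$ as $\eta\to0$.

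Next take any $m\ge3$ and $\lambda=16$. The first case gives $z^*\ge(15-3\eta)\binom m3B$. In the second, suppose that the sets of $\mathcal N$ contain $m_1,m_2,\dots$ terminals, and put $U=\sum_a\binom{m_a}3$. Then

$$V=(m-2)\sum_a\binom{m_a}2-3U,\qquad W=\binom m3-V-U.$$

It follows that

$$12W+14V=12\binom m3+\sum_a m_a(m_a-1)(m+4-3m_a)\le12\binom m3+\frac{m(m+1)^2}{12}.$$

The inequality uses $y(m+1-3y)\le(m+1)^2/12$ with $y=m_a-1$. Dividing by $15\binom m3$ gives the second bound below.

**Theorem 2.4.** *Assume the UGC. For any fixed $m\ge3$ and $\epsilon>0$, it is NP-hard to approximate Problem 1.1 within a factor*

$$\min\left\{\frac67,\ \frac45+\frac{(m+1)^2}{30(m-1)(m-2)}\right\}+\epsilon.$$

*The bound $6/7$ holds already with two servers and one further user. The second bound tends to $5/6$ as $m\to\infty$.*

## 3. APPROXIMATION OF THE m-TERMINAL DISCONNECTION PROBLEM

The algorithm rests on the following geometric fact.

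**Proposition 3.1.** *There is a random partition of $\Delta$ into at most four sets such that*

*(a) any two vertices are separated with probability exactly $6/7$, and*

*(b) any $x,y\in\Delta$ are separated with probability at most $\frac67\,\ell(x,y)$.*

Apply this partition to an optimal solution of (2)–(3). By (a) and (b), the induced partition of $N$ has expected value at least $\frac67L(\varphi)$. For the best $\varphi$, inequality (4) and Lemma 1.2 give

$$\mathbb E\,z(\mathcal N)\ge\frac67\,z_4^*\ge\frac67\,\kappa_4(m)\,z^*.\tag{5}$$

Sections 3.1 and 3.2 prove Proposition 3.1, and Section 3.3 removes the randomness. This yields our main theorem.

**Theorem 3.2.** *Problem 1.1 can be approximated deterministically within a factor $\frac67\kappa_4(m)\ge\frac9{14}$, in time $4^m$ times a polynomial in the input size. For $m\le4$ the factor is $6/7$.*

### 3.1. A Distribution of Thresholds

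The partition will first cut $\Delta$ into two halves, each containing two vertices. A half of *depth* $\tau<2/3$ will then be split at a second threshold $\theta$. The analysis depends on how $\theta$ and $\tau$ are coupled, and we specify the coupling by a table.

| Row | Weight | $12\theta$ | Entries for $12\tau$ |
|---|---|---|---|
| 1 | 12 | $4+2\xi$ | $5+\xi,\quad 7-\xi,\quad 3-3\xi,\quad 1-\xi$ |
| 2 | 6 | $4+\xi$ | $4+2\xi,\quad 8-2\xi,\quad 4-3\xi,\quad \xi$ |
| 3 | 10 | $8-\xi$ | $2\xi,\quad 4-\xi$ |
| 4 | 2 | $8-\xi$ | $2+2\xi,\quad 2-\xi$ |
| 5 | 14 | $8-2\xi$ | $1+\xi,\quad 3+\xi$ |
| 6 | 10 | $8-2\xi$ | $2+\xi,\quad 2+\xi$ |

With $\xi$ uniform on $[0,1]$, each of the sixteen entries defines a distribution of $(\theta,\tau)$. Give it mass equal to the weight of its row divided by $252$. Let $\rho$ be the sum of these sixteen measures. Its total mass is $144/252=4/7$.

Two properties can be read off the table.

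**(S1)** The entries of each row can be matched in pairs with $\tau+\tau'=1-\theta$. In rows 1 and 2, match the first with the third and the second with the fourth.

**(S2)** Only the first two entries of rows 1 and 2 can have $\tau>1/3$. In each of these rows, those two entries satisfy $\tau+\tau'=1$.

Both marginals of $\rho$ are uniform on each interval $I_a=[a/12,(a+1)/12]$. Their masses, multiplied by $252$, are as follows. The sums list the contributions of the rows in order.

| Interval | Mass of $\tau$ | Mass of $\theta$ |
|---|---|---|
| $I_0$ | $16+6+5=27$ | $0$ |
| $I_1$ | $4+2+5+2+14=27$ | $0$ |
| $I_2$ | $4+2+1+20=27$ | $0$ |
| $I_3$ | $2+10+1+14=27$ | $0$ |
| $I_4$ | $3$ | $24+24=48$ |
| $I_5$ | $12+3=15$ | $24$ |
| $I_6$ | $12+3=15$ | $14+10=24$ |
| $I_7$ | $3$ | $20+4+14+10=48$ |

Let $r$ be the density of the $\theta$-marginal. Let $g$ equal the density of the $\tau$-marginal on $[0,2/3]$, and put $g=9/7$ on $(2/3,1]$. This assigns mass $27/252$ to each of $I_8,\dots,I_{11}$. Thus $g$ is a probability density on $[0,1]$, and for all but finitely many $t\in[0,1]$,

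$$g(t)=g(1-t),\qquad\frac{g(t)}3+\frac{r(t)}6=\frac37.\tag{6}$$

Fix $\theta=t$. Each row whose range of $\theta$ contains $t$ determines one value of $\xi$, and all entries of that row contribute equally to $r(t)$. Let $R(t,\sigma)$ be the total contribution of the entries with $\tau>\sigma$. In other words, $R(t,\sigma)\,dt=\rho(\theta\in dt,\ \tau>\sigma)$.

**Lemma 3.3.**

*(i) $R(t,\sigma)=0$ if $t\notin[1/3,2/3]$ or $\sigma\ge1-t$.*

*(ii) $R(t,\sigma)+R(t,\sigma')\le r(t)$ if $\sigma+\sigma'\ge1-t$.*

*(iii) $R(t,\sigma)+R(t,\sigma')\le r(t)/2$ if $\sigma,\sigma'\ge1/3$ and $\sigma+\sigma'=1$.*

**Proof.** We always have $\theta\in[1/3,2/3]$. All entries are nonnegative, so (S1) gives $\tau\le1-\theta$. This proves (i).

For (ii), take a pair $\tau,\tau'$ matched in (S1). The inequalities $\tau>\sigma$ and $\tau'>\sigma'$ cannot both hold. Neither can $\tau'>\sigma$ and $\tau>\sigma'$. So the two entries are counted at most twice in total on the left side, and exactly twice in $r(t)$.

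For (iii), by (S2) only the first two entries of rows 1 and 2 can be counted on the left side. They sum to $1$, so the same argument shows that each of these rows is counted at most twice. Each is counted four times in $r(t)$. ∎

### 3.2. Partitioning the Tetrahedron

The random partition is drawn in two stages.

1. Choose a pairing $ij|hl$ uniformly, and choose $T$ with density $g$. The *half of $\{i,j\}$* is $\{x:x_{hl}<T\}$, and its depth is $T$. The *half of $\{h,l\}$* is the complement $\{x:x_{ij}\le1-T\}$, and its depth is $1-T$.

2. Leave a half whole if its depth $\tau$ is at least $2/3$. Otherwise, draw $\theta$ from the conditional distribution of $\rho$ given $\tau$, and choose one of the two indices of the half uniformly as its *leader*. If the half belongs to $\{i,j\}$ and the leader is $i$, split it according to whether

$$x_i+\min\{x_h,x_l\}>\theta.\tag{7}$$

Because $g$ is symmetric, both depths have density $g$. Therefore, given the pairing, each half is split with probability $4/7$. On that event its parameters $(\theta,\tau)$ are distributed according to the measure $\rho$.

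**Proof of Proposition 3.1.** With probability $2/3$, the vertices $\mathbf e_i$ and $\mathbf e_j$ lie in different halves. Otherwise they lie in one half, and they are separated exactly when it is split. The total is $\frac23+\frac13\cdot\frac47=\frac67$, which proves (a).

We turn to (b). Both $T$ and $\theta$ have densities, so any fixed point almost surely has a neighborhood in $\Delta$ that lies in a single set. By dominated convergence, the separation probability is continuous in $(x,y)$. We may therefore assume that $x$ has four distinct coordinates and that $\delta_\pi:=\delta_\pi(x,y)>0$ for all three pairings. Put

$$q=q(\mu)=(1-\mu)x+\mu y,\qquad0\le\mu\le1.$$

The coordinates of $q$ are distinct for all but finitely many $\mu$.

The probability that $\pi=ij|hl$ is chosen and puts $x$ and $y$ in different halves is

$$\delta_\pi\int_0^1\frac{g(q_{ij})}3\,d\mu.\tag{8}$$

Suppose instead that $x$ and $y$ lie in the half of $\{i,j\}$, and are separated when it is split with leader $i$. The half is convex, and the left side of (7) is continuous. So, after naming the other two indices suitably, some point $q$ of the segment almost surely satisfies

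$$q_l<q_h,\qquad q_{il}=\theta,\qquad q_{hl}<\tau.$$

The pairing and the leader are chosen with probability $1/6$. Also, $q_{il}$ is an affine function of $\mu$ with slope $\pm\delta_{il|jh}$. Hence, for a fixed ordering $(i,j,h,l)$ of the indices, the probability of this event is at most

$$\delta_{il|jh}\int_0^1\frac16\,\mathbf 1[q_l<q_h]\,R(q_{il},q_{hl})\,d\mu.\tag{9}$$

Add (8) over the three pairings and (9) over all orderings, and collect the terms with the same factor $\delta_\pi$. We claim that their integrands sum to at most $3/7$ for almost every $\mu$.

Fix $\pi$ and a point $q$ with distinct coordinates. Rename the indices so that $\pi=12|34$ and $q_4$ is the smallest coordinate, and put $t=q_{34}$.

By Lemma 3.3(i), a term of (9) can be nonzero only if $q_{hl}<1-q_{il}=q_{jh}$, that is, only if $q_l<q_j$. Together with the indicator, this says that $q_l$ is smaller than both coordinates in the opposite pair of $\pi$. Hence $l\in\{3,4\}$ and $q_{il}=t$. There are two cases.

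*Case 1: $q_3>\min\{q_1,q_2\}$.* Only $l=4$ is possible, with $h=1$ or $h=2$. Since $q_{14}+q_{24}\ge q_{12}=1-t$, Lemma 3.3(ii) gives

$$R(t,q_{14})+R(t,q_{24})\le r(t).$$

*Case 2: $q_3<\min\{q_1,q_2\}$.* Now $l=3$ is possible as well, and there are four terms. If $t<1/3$, they all vanish. Otherwise $q_{13},q_{14},q_{23},q_{24}$ all exceed $t\ge1/3$. Since $q_{14}+q_{23}=q_{24}+q_{13}=1$, Lemma 3.3(iii) gives

$$\big(R(t,q_{14})+R(t,q_{23})\big)+\big(R(t,q_{24})+R(t,q_{13})\big)\le r(t).$$

In both cases the collected integrand is at most $g(t)/3+r(t)/6$, which equals $3/7$ by (6). The finitely many exceptional values of $t$ affect only finitely many $\mu$. This proves the claim.

The separation probability is therefore at most $\frac37\sum_\pi\delta_\pi=\frac67\,\ell(x,y)$. ∎

### 3.3. The Algorithm

The measure $\rho$ is needed only in the analysis. A partition of the above form is specified by a pairing, at most two leaders, and at most three thresholds. On $n$ given points, each threshold has at most $n+1$ distinct effects. So all possible outcomes lie in a list of $O(n^3)$ partitions, which can be searched exhaustively.

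**Algorithm 3.4.**

STEP 1. For each $\varphi:S\to\{1,2,3,4\}$, compute an optimal solution $(x^u)_{u\in N}$ of (2)–(3).

STEP 2. For each such solution, each pairing and each threshold $T$, divide the nodes into two halves. List all partitions obtained by leaving each half whole or splitting it by (7), with either leader and any threshold.

STEP 3. Choose a listed partition of largest value, and return the edges between its sets.

The best listed partition has value at least the expectation in (5). There are at most $4^m$ maps $\varphi$, and each takes polynomial time. This completes the proof of Theorem 3.2. ∎

Together, Theorems 2.4 and 3.2 show that under the UGC the approximation threshold for three and for four terminals is exactly $6/7$.

## 4. FURTHER RESEARCH

Our bounds do not meet for $m\ge5$. Assuming the UGC and P ≠ NP, the best constant attainable for all fixed $m$ lies between $9/14$ and $5/6$. By Lemma 1.2, an efficient analogue of Proposition 3.1 with $p$ vertices and factor $\alpha$ would give the factor $(1-1/p)\alpha$ for every $m$. For five vertices, any $\alpha>45/56$ would improve on $9/14$.

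The method uses the fact that every user is placed at a vertex of the simplex, and it gives no polynomial algorithm when the number of users is unrestricted. It would be interesting to know which patterns of utilities with many users still allow a factor bounded away from $1/2$.
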